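\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[A short convergence proof for extended ASAP]{A short convergence proof
for the extended alternating structure-adapted proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended alternating structure-adapted proximal gradient (eASAP) algorithm
(Y. Gao, C. Cui, W. Zhang and D. Han, arXiv:2406.17226) minimizes a multiblock
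objective with a nonsmooth coupling term. Its main convergence theorem states
that bounded iterates have finite length and tend to a critical point, under the
Kurdyka--{\L}ojasiewicz property and the Aubin property of the partial
subdifferentials. We give a short self-contained proof. The Aubin property makes
the blockwise residuals Lipschitz continuous, so each step controls the
subdifferential at the point where it starts, and the step lengths telescope.
The original argument relies on a passage to the limit that its printed
hypotheses do not justify. We make this premise explicit and show by examples
that both conclusions are false without it. On the other hand, the assumed
inclusion between partial and full subdifferentials is not needed.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\min_{(x,y)\in\R^n\times\R^m}\;
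J(x,y):=F(x_1,\ldots,x_s)+G(y_1,\ldots,y_t)+H(x,y),
\end{equation}
in which $F$ and $G$ are smooth in each block, while the coupling function $H$
may be nonconvex, nonsmooth and extended-valued.

Alternating methods for such problems are usually analyzed through the
Kurdyka--{\L}ojasiewicz (K\L) property. Absil et al.\ \cite{AMA} carried
{\L}ojasiewicz's length estimate for gradient flows over to descent methods for
analytic functions. Attouch et al.\ \cite{ABS} and Bolte et al.\ \cite{BST}
treated nonsmooth objectives, including block methods with a smooth coupling.
Nikolova and Tan \cite{NT} introduced the ASAP algorithm, which linearizes $F$
and $G$ and takes proximal steps on $H$. Gao et al.\ \cite{GCZH} extended it to
nonseparable $F$ and $G$, under the name eASAP. Their main result
\cite[Theorem 4.9]{GCZH} asserts that a bounded eASAP sequence has finite length
and converges to a critical point of $J$.

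The only proof of this result that we know is the original one. It uses nine
lemmas, among them a sum rule for restricted prox-regularity, a closedness result
for partial subdifferentials, a description of the set of cluster points, and the
uniformized K{\L} inequality. It bounds $\dist(0,\partial J(z^k))$ by the
\emph{previous} step, and so ends with a recursion between consecutive step
lengths. Quoting the abstract theorem of \cite{ABS} would move this recursion
into the citation, and the hypotheses of that theorem would still have to be
verified. Our contributions are the following.

\begin{enumerate}
\item[1.] Shorter proof. We bound $\dist(0,\partial J(z^k))$ by the
\emph{next} step. The K{\L} inequality at one point then gives a telescoping sum,
as in the smooth case \cite{AMA}. The whole proof consists of one estimate for a
block update, one lemma on the Aubin property, and this sum.

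\item[2.] Correct statement. As printed, \cite[Theorem 4.9]{GCZH} is false. To
show that cluster points are stationary in each block, its proof takes a limit of
function values \cite[Lemma 2.8]{GCZH}, which requires a semicontinuity property
that is not among the hypotheses. We state this property as
Assumption~\ref{A:usc}, and give counterexamples to both conclusions in its
absence. Our theorem needs only one blockwise stationary cluster point, so it
also covers every other repair of that step.

\item[3.] Redundant assumption. We do not use the inclusion
\begin{equation}\label{prod}
\partial_{x_1}H\times\cdots\times\partial_{x_s}H\times
\partial_{y_1}H\times\cdots\times\partial_{y_t}H\subset\partial H
\quad\text{on }\dom H,
\end{equation}
which is required in \cite[Assumption 4.1(i)]{GCZH}.
\end{enumerate}

Section~\ref{S:pre} collects the definitions, and section~\ref{S:alg} recalls the
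algorithm. The proof occupies section~\ref{S:conv}. The counterexamples, on which
the proof does not depend, are in section~\ref{S:ex}, and section~\ref{S:end}
concludes.

\section{Preliminaries}\label{S:pre}

All norms are Euclidean, $\R_\infty:=\R\cup\{+\infty\}$, and the distance to the
empty set is $+\infty$. If $q:\R^n\to\R$ has a $\mu$-Lipschitz gradient, then
integration along a segment gives
\begin{equation}\label{taylor}
|q(u)-q(v)-\langle\nabla q(v),u-v\rangle|\le\frac{\mu}{2}\|u-v\|^2
\quad\forall u,v\in\R^n.
\end{equation}

\subsection{Subdifferential}
Let $g:\R^n\to\R_\infty$ and $u\in\dom g$. The Fr\'echet subdifferential
$\hat\partial g(u)$ is the set of $\xi$ with
$g(v)\ge g(u)+\langle\xi,v-u\rangle+o(\|v-u\|)$. The limiting subdifferential
$\partial g(u)$ is the set of limits of $\xi^k\in\hat\partial g(u^k)$ with
$u^k\to u$ and $g(u^k)\to g(u)$. Both are empty outside $\dom g$, and
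$\crit(g):=\{u\mid 0\in\partial g(u)\}$. We use only the following textbook facts
\cite[8.6, 8.8, 9.13, 10.1]{RW}.
\begin{itemize}
\item[(S1)] The set $\partial g(u)$ is closed, and it contains $0$ if $u$
minimizes $g$. If $q$ is continuously differentiable, then
$\partial(g+q)(u)=\partial g(u)+\nabla q(u)$.
\item[(S2)] If $g$ is finite and $c$-Lipschitz near $u$, then
$\dist(0,\partial g(u))\le c$.
\end{itemize}

\subsection{Restricted prox-regularity, K{\L} property and Aubin property}

\begin{definition}[\cite{WYZ}]\label{D:prox}
A closed function $g$ is restricted prox-regular if to each $c>0$ and each
bounded $\Omega\subset\dom g$ there corresponds $\gamma>0$ such that
\[
g(v)\ge g(u)+\langle\xi,v-u\rangle-\frac{\gamma}{2}\|v-u\|^2
\quad\forall u,v\in\Omega,\ \xi\in\partial g(u),\ \|\xi\|\le c.
\]
\end{definition}

In \cite{GCZH,WYZ}, points $u$ whose subgradients all have norm greater than $c$
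are explicitly excluded. The inequality is vacuous at such points, so the
definitions agree.

\begin{definition}[\cite{ABS,BST}]\label{D:KL}
A function $g$ is a K{\L} function if, whenever $\partial g(\hat u)\ne\emptyset$,
there are $\varepsilon>0$ and a continuous concave
$\varphi:[0,\varepsilon)\to[0,\infty)$, continuously differentiable on
$(0,\varepsilon)$, such that $\varphi(0)=0$, $\varphi'>0$, and
\[
\varphi'(g(u)-g(\hat u))\dist(0,\partial g(u))\ge1
\quad\text{if }\|u-\hat u\|<\varepsilon\text{ and }0<g(u)-g(\hat u)<\varepsilon.
\]
\end{definition}

\begin{definition}[\cite{RW}]
A set-valued map $T$ with $0\in T(\hat z)$ has the Aubin property around
$(\hat z,0)$ if there are $\delta,\eta>0$ and a neighborhood $U$ of $\hat z$ such
that
\begin{equation}\label{aubin}
\dist(\xi,T(z'))\le\eta\|z-z'\|
\quad\forall z,z'\in U,\ \xi\in T(z),\ \|\xi\|<\delta.
\end{equation}
\end{definition}

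\section{Extended ASAP algorithm}\label{S:alg}

There is no need to distinguish the two groups of variables. Let $N:=s+t$,
$z=(z_1,\ldots,z_N):=(x_1,\ldots,x_s,y_1,\ldots,y_t)$ and $f(z):=F(x)+G(y)$, so
that $J=f+H$. We write $(u,z_{-i})$ for $z$ with its $i$th block replaced by $u$.
The symbols $\nabla_i$ and $\partial_i$ refer to the partial function of the
$i$th block. Define the blockwise residuals and the set of blockwise stationary
points by
\[
\rho_i(z):=\dist(0,\partial_iJ(z)),\qquad
\Z^*:=\{z\mid 0\in\partial_iJ(z),\ i=1,\ldots,N\}.
\]

\begin{assumption}\label{A:basic}
Each partial function $f(\cdot,z_{-i})$ has a Lipschitz gradient, $H$ is proper
and closed, and $J$ is bounded below.
\end{assumption}

Let $z^{k,i}:=(z_1^{k+1},\ldots,z_i^{k+1},z_{i+1}^k,\ldots,z_N^k)$, so that
$z^{k,0}=z^k$ and $z^{k,N}=z^{k+1}$. The $k$th iteration of eASAP
\cite[Algorithm 1]{GCZH} computes, for $i=1,\ldots,N$,
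\begin{equation}\label{alg}
z_i^{k+1}\in\argmin_u\Big\{H(u,z^{k,i-1}_{-i})
+\langle\nabla_if(z^{k,i-1}),u-z_i^k\rangle
+\frac{\tau_i^k}{2}\|u-z_i^k\|^2\Big\}.
\end{equation}
Minimizers are understood to have finite value. Discarding $z^0$ if necessary, we
may thus suppose that all $z^{k,i}$ lie in $\dom J=\dom H$. We put
$d_k:=\|z^{k+1}-z^k\|$ and note that $\|z^{k,i}-z^k\|\le d_k$.

Let $\mu_i^k$ be a Lipschitz constant of the gradient of
$f(\cdot,z^{k,i-1}_{-i})$. We require that, for some $a,b>0$,
\begin{equation}\label{step}
\tau_i^k-\mu_i^k\ge2a\quad\text{and}\quad\tau_i^k+\mu_i^k\le b
\qquad\forall i,k.
\end{equation}
This includes the rule of \cite{GCZH}. There $\tau_i^k=\gamma_i\mu_i^k$ with
$\gamma_i>1$, and the $\mu_i^k$ lie between bounds that are taken to be positive
and finite \cite[Remark 3.1, Lemmas 4.3 and 4.4]{GCZH}.

\section{Convergence analysis}\label{S:conv}

Throughout this section, Assumption~\ref{A:basic} and \eqref{step} hold, and
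$\{z^k\}$ is generated by \eqref{alg}.

\subsection{Descent property}
We start with the standard computation for a proximal gradient step
(cf.\ \cite{BST}), keeping the comparison point free.

\begin{lemma}\label{L:step}
For all $k$, $i$ and $u$,
\begin{gather}
J(z^{k,i})+a\|z_i^{k+1}-z_i^k\|^2\le J(u,z^{k,i}_{-i})+\frac b2\|u-z_i^k\|^2,
\label{compare}\\
J(z^{k+1})+a\,d_k^2\le J(z^k),\qquad \rho_i(z^{k,i})\le b\,d_k.\label{descent}
\end{gather}
In particular, $d_k\to0$.
\end{lemma}

\begin{proof}
Let $Q(u)$ be the objective of \eqref{alg} plus the constant $f(z^{k,i-1})$. By
\eqref{taylor} and \eqref{step},
\[
a\|u-z_i^k\|^2\le Q(u)-J(u,z^{k,i}_{-i})\le\frac b2\|u-z_i^k\|^2 .
\]
Hence $Q(z_i^{k+1})\le Q(u)$ gives \eqref{compare}. Taking $u=z_i^k$ and summing
over $i$ gives the first part of \eqref{descent}, and $d_k\to0$ because $J$ is
bounded below. By (S1), we have $0\in\partial Q(z_i^{k+1})$, that is,
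\[
\nabla_if(z^{k,i})-\nabla_if(z^{k,i-1})-\tau_i^k(z_i^{k+1}-z_i^k)
\in\partial_iJ(z^{k,i}).
\]
This vector has norm at most $(\mu_i^k+\tau_i^k)d_k\le b\,d_k$.
\end{proof}

\subsection{Subsequential convergence}
The closedness in the next assumption is a hypothesis of \cite{GCZH}. The
semicontinuity is used there without being stated, when the limit is taken in
inequality (11) of \cite[Lemma 2.8]{GCZH}.

\begin{assumption}\label{A:usc}
The set $\dom J$ is closed, and for all $i$ and $u$ the function
$z\mapsto J(u,z_{-i})-J(z)$ is upper semicontinuous on $\dom J$.
\end{assumption}

\begin{lemma}\label{L:cluster}
Under Assumption~\ref{A:usc}, every cluster point $\hat z$ of $\{z^k\}$ lies in
$\Z^*$.
\end{lemma}

\begin{proof}
Along a subsequence, $z^k\to\hat z$, and $z^{k,i}\to\hat z$ because $d_k\to0$.
Thus $\hat z\in\dom J$, and \eqref{compare} yields
$J(u,\hat z_{-i})-J(\hat z)\ge-\frac b2\|u-\hat z_i\|^2$ for all $u$. Hence
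$0\in\partial_iJ(\hat z)$.
\end{proof}

\begin{remark}
Assumption~\ref{A:usc} holds if $J$ is finite and continuous, as for all the
models in \cite[Table 1]{GCZH}. It still holds after adding $\sum_ig_i(z_i)$,
where the $g_i$ are proper closed functions with closed domains. We use it only
through Lemma~\ref{L:cluster}. One may assume instead that the $\partial_iJ$ are
parametrically closed \cite{NT} along the iterates, meaning that limits of
partial subgradients are partial subgradients at the limit point. This is the
conclusion claimed in \cite[Lemma 2.8]{GCZH}, and with it $\hat z\in\Z^*$ follows
at once from \eqref{descent}.
\end{remark}

\subsection{Convergence of the iterative sequence}
The remaining hypotheses are those of
\cite[Assumptions 4.1(ii) and 4.2]{GCZH}.

\begin{assumption}\label{A:aubin}
Each partial function $H(\cdot,z_{-i})$ is restricted prox-regular. For all $i$
and all $\hat z\in\Z^*$, the map $z\mapsto\partial_iJ(z)$ has the Aubin property
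around $(\hat z,0)$.
\end{assumption}

Part (i) of the next lemma is a case of Rockafellar's description of the Aubin
property by distance functions \cite{R85}. Part (ii) is an elementary instance of
the known principle that a Lipschitz-like subdifferential forces regularity of
the function \cite{JTZ,LP}.

\begin{lemma}\label{L:aubin}
Let Assumption~\ref{A:aubin} hold and let $\hat z\in\Z^*$. There are $\eta>0$ and
an open ball $U$ centered at $\hat z$ on which
\begin{itemize}
\item[(i)] every $\rho_i$ is finite and $\eta$-Lipschitz;
\item[(ii)] $J$ is finite and continuous, and
$\dist(0,\partial J(z))\le N\max_i\rho_i(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $\delta$, $\eta$ and a ball $U$ of radius less than $\delta/\eta$ such
that \eqref{aubin} holds for every $T=\partial_iJ$. Taking $(z,\xi)=(\hat z,0)$
shows that $\rho_i<\delta$ on $U$; in particular $U\subset\dom J$. For any
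$z\in U$ we may therefore take $\xi$ of least norm in $\partial_iJ(z)$, which
gives $\rho_i(z')\le\rho_i(z)+\eta\|z-z'\|$.

(ii) Fix $z\in U$ and $c>\max_i\rho_i(z)$. By (i), all $\rho_i$ are less than $c$
on some product $B=B_1\times\cdots\times B_N\subset U$ of open balls around $z$.
Let $g:=J(\cdot,w_{-i})$ with $w\in B$. At each $u\in B_i$ there is
$\xi\in\partial g(u)$ with $\|\xi\|<c$. The vectors $\xi-\nabla_if(u,w_{-i})$ are
subgradients of $H(\cdot,w_{-i})$ and are bounded uniformly in $u\in B_i$. Adding
the inequalities of Definition~\ref{D:prox} and \eqref{taylor}, we obtain
$\gamma>0$ such that
\[
g(u)-g(v)\le c\|u-v\|+\gamma\|u-v\|^2\quad\forall u,v\in B_i.
\]
Cutting $[u,v]$ into $l$ equal pieces and summing replaces $\gamma$ by
$\gamma/l$, so $g$ is $c$-Lipschitz on $B_i$. Changing one block at a time, we
see that $J$ is $Nc$-Lipschitz on $B$. Now apply (S2) and let
$c\downarrow\max_i\rho_i(z)$.
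\end{proof}

We can now prove the main result. The telescoping at the end follows the idea of
\cite{AMA}.

\begin{theorem}\label{T:main}
Let $J$ be a K{\L} function, and let Assumptions~\ref{A:basic} and \ref{A:aubin}
and the stepsize condition \eqref{step} hold. Suppose that $\{z^k\}$ is bounded
and Assumption~\ref{A:usc} holds or, more generally, that $\{z^k\}$ has a cluster
point in $\Z^*$. Then
\begin{itemize}
\item[(i)] $\sum_k\|z^{k+1}-z^k\|<\infty$;
\item[(ii)] $\{z^k\}$ converges to a critical point of $J$, which belongs to
$\Z^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{L:cluster}, in either case there is a cluster point
$\hat z\in\Z^*$. By Lemma~\ref{L:aubin}(ii), $0\in\partial J(\hat z)$ and $J$ is
continuous at $\hat z$. Hence the nonincreasing sequence
$e_k:=J(z^k)-J(\hat z)$ tends to $0$. Take $U,\eta$ from Lemma~\ref{L:aubin}, and
$\varepsilon,\varphi$ from Definition~\ref{D:KL} at $\hat z$. Fix
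$r\in(0,\varepsilon)$ less than half the radius of $U$, and consider only $k$ so
large that $d_k<r$ and $e_k<\varepsilon$.

Suppose that $\|z^k-\hat z\|<r$. Then all $z^{k,i}$ lie in $U$, so
Lemma~\ref{L:aubin} and \eqref{descent} give
\begin{equation}\label{forward}
\dist(0,\partial J(z^k))\le N\max_i\big(\rho_i(z^{k,i})+\eta d_k\big)
\le N(b+\eta)\,d_k.
\end{equation}
Put $\psi:=a^{-1}N(b+\eta)\varphi$. If $d_k>0$, then $e_k>e_{k+1}\ge0$, and the
K{\L} inequality with \eqref{forward} gives $\psi'(e_k)\,a\,d_k\ge1$. By
concavity and \eqref{descent},
$\psi(e_k)-\psi(e_{k+1})\ge\psi'(e_k)\,a\,d_k^2$. Therefore
\begin{equation}\label{tele}
d_k\le\psi(e_k)-\psi(e_{k+1})\quad\text{whenever }\|z^k-\hat z\|<r,
\end{equation}
the case $d_k=0$ being trivial.

Let $V_k:=\|z^k-\hat z\|+\psi(e_k)$. By \eqref{tele}, $V_k<r$ implies
$V_{k+1}\le V_k$. Since $\liminf_kV_k=0$, it follows that $V_k\to0$, which proves
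(ii). Thus \eqref{tele} applies to all large $k$, and summing it proves (i).
\end{proof}

\section{Counterexamples}\label{S:ex}

The printed hypotheses of \cite[Theorem 4.9]{GCZH} are
Assumptions~\ref{A:basic} and \ref{A:aubin}, lower boundedness of $H$, closedness
of $\dom H$, the inclusion \eqref{prod}, the K{\L} property, the stepsize rule,
and boundedness of the iterates. The two examples below satisfy all of them. In
both, $s=t=1$, $\mu_i^k=1$ and $\tau_i^k=2$. The partial functions of $H$ are
convex, hence restricted prox-regular with a common constant. Also
$\crit(J)=\Z^*=\emptyset$, so the Aubin condition is vacuous. The K{\L} property
holds with a linear $\varphi$ at any noncritical point, because subgradients at
nearby points with nearby values stay away from $0$.

\subsection{Failure of criticality}
Let $x,y\in\R$, $F(u)=G(u)=\frac12\max\{u,0\}^2$, and
\[
H(x,y):=\begin{cases}
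(x^2+y^2)/(x+y), & x\ge0,\ y\ge0,\ x+y>0,\\
(x+y)/(1-x-y), & xy=0,\ x+y\le0,\\
+\infty, & \text{otherwise}.
\end{cases}
\]
This function is symmetric, semialgebraic, greater than $-1$, and continuous on
its closed domain. For $y>0$, the partial function equals $x-y+2y^2/(x+y)$ on
$x\ge0$. For $y=0$, it has the nondecreasing derivative $(1-\min\{x,0\})^{-2}$.
For $y<0$, its domain is one point. So all partial functions are convex.

Near any nonzero point of its domain, $H$ is a smooth function plus the indicator
of a product of intervals, so \eqref{prod} holds there. At the origin, the left
side of \eqref{prod} is $\{(1,1)\}$. This vector is the limit of
$((1-x)^{-2},1)\in\hat\partial H(x,0)$ as $x\uparrow0$, so \eqref{prod} holds
everywhere.

At a nonzero point with $x\ge y\ge0$, the partial derivative of $J$ in $x$ is
$x+1-2y^2/(x+y)^2\ge\frac12$. At $(x,0)$ with $x\le0$, it is $(1-x)^{-2}$. By
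symmetry, $\Z^*=\emptyset$, and the Fr\'echet subgradients of $J$ stay away from
$0$ on bounded sets. Hence $\crit(J)=\emptyset$.

Start at $(1,1)$. If $x^k,y^k>0$, the $x$-subproblem is strongly convex on
$[0,\infty)$, with right derivative $-1-x^k<0$ at $0$. Thus $x^{k+1}>0$, and
likewise $y^{k+1}>0$. On the positive quadrant $J(z)\ge\frac12\|z\|^2$, so the
iterates are bounded by \eqref{descent}. They cannot converge to a critical
point, since there is none.

This $H$ also contradicts \cite[Lemma 2.8]{GCZH} directly:
$\partial_xH(\frac1k,\frac1k)=\{\frac12\}$, whereas $\partial_xH(0,0)=\{1\}$.

\subsection{Failure of finite length}
Let $x,y\in\R^2$. For $k\ge1$ put $p_k:=(1/k,(-1)^k/k)$ and
$\ell_k:=\|p_{k+1}-p_k\|\in[1/k,3/k]$. Let $\Gamma\subset\R^4$ be the polygonal
path through
\[
(p_1,p_1),\ (p_2,p_1),\ (p_2,p_2),\ (p_3,p_2),\ (p_3,p_3),\ \ldots
\]
Set $H(p_k,p_k):=1+4\sum_{j\ge k}\ell_j^2$, and let $H$ decrease at the constant
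rate $2\ell_k$ along the two edges from $(p_k,p_k)$ to $(p_{k+1},p_{k+1})$. On
the ray $\{(-r,0,0,0)\mid r\ge0\}$ set $H:=e^{-r}-1$, and elsewhere set
$H:=+\infty$. Then $H$ is closed and bounded below, and its domain is closed.
With $F(u)=G(u)=\frac12\max\{u_1-1,0\}^2$ we have $J=H$.

The first coordinates of the $p_k$ are positive and strictly decreasing. Hence
each partial function of $H$ is finite on one edge, on the ray, or on at most one
point, and it is convex. Given $z\in\dom H$, the points $z'$ near $z$ with
$H(z')<H(z)+1$ lie on at most two edges through $z$, or on the ray if $z$ does.
They differ from $z$ in at most one block, so every pair of partial subgradients
at $z$ is a Fr\'echet subgradient. This gives \eqref{prod}. From each such $z'$,
moving forward along the path or the ray decreases $H$ at a rate bounded away
from $0$. Hence $\crit(J)=\emptyset$, and $\Z^*=\emptyset$ by \eqref{prod}.

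Start at $(p_1,p_1)$. Up to a constant, each subproblem minimizes
$-2\ell_kr+r^2$ over the arc length $r\in[0,\ell_k]$ of the next edge, and its
solution is $r=\ell_k$. The iterates are therefore the points $(p_k,p_k)$. They
are bounded, and their total length is $\sqrt2\sum_k\ell_k=\infty$.

\section{Concluding remarks}\label{S:end}

Near a blockwise stationary point, the Aubin property makes the residuals
$\rho_i$ Lipschitz continuous. The residuals produced during one iteration of
eASAP can then be moved back to its starting point, which gives \eqref{forward}
and reduces convergence to a telescoping sum. This proves both conclusions of
\cite[Theorem 4.9]{GCZH}, without \eqref{prod}, whenever some cluster point lies
in $\Z^*$. The original proof also relies on that condition. It is automatic for
bounded iterates under Assumption~\ref{A:usc}, and section~\ref{S:ex} shows that
it cannot be omitted.

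\end{document}
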